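# A Short Proof of the Regret Bound for Probabilistic Ridge Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Cesa-Bianchi, Conconi and Gentile proved that their randomized filter P-RIDGE-FIL has expected regret of order $(N\sqrt n\ln n)/\gamma$ on any $n$ instances of dimension $N$ and margin $\gamma$. We give a short, self-contained proof of this theorem. We write the whole update, projection included, as one linear equation and square it. The result shows directly that, in expectation, a potential drops by the squared margin whenever a forwarded instance was predicted with the wrong sign. The proof needs no relative loss bound, no projection theorem and no bound on the size of the predictions. It also lowers the leading constant from 8 to 2.

## 1 Introduction

An information filter reads a stream of items and chooses which ones to pass on to a user. It errs when it passes an irrelevant item or withholds a relevant one, but it learns the truth only about the items it passes. This kind of feedback is also called apple tasting [9]. Cesa-Bianchi, Conconi and Gentile [3] studied the case where the probability of relevance depends linearly on the item's features. Their main result [3, Theorem 3] bounds the regret of P-RIDGE-FIL, a rule that follows the sign of a projected ridge regression estimate and explores with a small probability.

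The proof in [3] takes a square loss inequality from Azoury and Warmuth [2]. It identifies the second half of the update as a Bregman projection and applies the Pythagorean inequality for such projections. It then relates regret to squared estimation error and, following Abe and Long [1], balances regret against progress through a tuned multiplier and a case analysis.

We know of no later proof of this theorem, but a shorter one can be assembled from later work. The analysis of the Online Newton Step [8] extends to the estimation error of projected least squares updates; see Gentile and Orabona [6] and, closest to our argument, Zhang, Zhao and Guo [13, Lemma 5]. A reduction from $\varepsilon$-greedy exploration to regression, as in [5], then bounds the regret. This route still analyzes the ridge step and the projection separately, and it still needs the projection theorem. It also uses the boundedness of the predictions, because it controls the whole squared estimation error.

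Two observations remove these steps. First, when the equation defining the new weight vector is squared, the projection contributes only terms that are visibly nonnegative. We never need to know that the update minimizes anything. Second, the expectation of that square contains a convex combination of the squared estimation error and the squared margin. When the predicted sign is wrong, both are at least the squared margin, so no regression guarantee is needed.

The other ingredients are classical. The quadratic potential and its comparison with a log-determinant come from stochastic least squares [11, 7]. For ridge regression without projection, our square is a one-step form of an identity in [2, 14]. Using a wrong sign in place of a bound on the prediction recalls the analysis of the second-order Perceptron [4].

Section 2 sets up the model. Section 3, which can be skipped, gives a short proof of the warm-up theorem of [3]. Section 4.1 proves the main theorem. Section 4.2 justifies our correction of two misprints in the pseudo-code of [3] and is not used in the proof.

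## 2 Model, notation and preliminaries

Let $u,x_1,\dots,x_n\in\mathbb R^N$ be arbitrary unit vectors and let $\Delta_t=u^\top x_t$. The labels $Y_t\in\{-1,1\}$ are independent, with $\mathbb E[Y_t]=\Delta_t$. In trial $t$ the filter sees $x_t$ and either forwards it ($\widehat Y_t=1$) or drops it ($\widehat Y_t=-1$). Only forwarding reveals $Y_t$. Let $\gamma=\min_t|\Delta_t|$. We assume $\gamma>0$, since otherwise the bounds are vacuous. We write $|A|$ for the determinant of $A$ and $\{\phi\}$ for the indicator of $\phi$.

The filter of Section 4 computes a margin $\widehat\Delta_t$ from $x_t$ and the past. It forwards $x_t$ if $\widehat\Delta_t\ge0$. Otherwise it *explores*, that is, forwards anyway, with probability $p$. Its regret in trial $t$ can be measured in two ways:

$$
R_t=\mathbb P(Y_t\ne\widehat Y_t)-\mathbb P(Y_t\Delta_t<0),\qquad
R'_t=\mathbb P(Y_t\widehat\Delta_t<0)-\mathbb P(Y_t\Delta_t<0).
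$$

The statement in [3] displays $R'_t$, while its proof also charges for exploration, as $R_t$ does. We bound both in terms of

$$
\ell_t=\Delta_t^2\,\{\widehat\Delta_t\Delta_t\le0\}.
$$

A guess of $Y_t$ errs with probability $(1-|\Delta_t|)/2$ if it has the sign of $\Delta_t$, and with probability larger by $|\Delta_t|$ if not. Moreover, $|\Delta_t|\le\Delta_t^2/\gamma$, and exploration changes the guess with probability at most $p$. Hence

$$
R'_t\le \mathbb E[\ell_t]/\gamma,\qquad R_t\le p+\mathbb E[\ell_t]/\gamma. \tag{1}
$$

## 3 The simplified model

In this section only, there are no feature vectors, and the labels are i.i.d. with $\mathbb P(Y_t=1)=\frac12+\delta$, where $\delta\ne0$. Each decision that differs from the sign of $\delta$ adds $2|\delta|$ to the regret. Let $m_t$ be the number of items forwarded in the first $t$ trials, and let $G_t$ be half the sum of their labels. The rule SIMPLE-FIL of [3] forwards item $t$ exactly when $G_{t-1}\ge-2\sqrt{m_{t-1}\ln t}$. In particular, it forwards the first item. The following improves the bound $(32/|\delta|+2)\ln n+4$ of [3, Theorem 1].

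**Theorem 1** *Over $n\ge1$ trials,* SIMPLE-FIL *has expected regret at most $8(\ln n)/|\delta|+2$.*

*Proof.* Suppose $\delta<0$, so that the regret is $2|\delta|\,\mathbb E[m_n]$. Applying the rule to the last forwarded item gives

$$
-G_n\le2\sqrt{m_n\ln n}+\frac12\le\frac{|\delta|m_n}{2}+\frac{2\ln n}{|\delta|}+\frac12 .
$$

Each decision is independent of the current label, so $\mathbb E[-G_n]=|\delta|\,\mathbb E[m_n]$, as in Wald's identity [12]. Taking expectations and rearranging gives the bound.

Suppose $\delta>0$. The observed labels can be read off an i.i.d. sequence. If item $t$ is dropped, then for some $1\le s<t$, half the sum of the first $s$ terms is below $-2\sqrt{s\ln t}$. By Hoeffding's inequality [10], a sum of $s$ independent $[-\frac12,\frac12]$-valued variables falls at least $c>0$ below its mean with probability at most $e^{-2c^2/s}$. The regret is therefore at most $\sum_{t\ge2}t\cdot t^{-8}<1$. $\square$

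## 4 Ridge filtering

Figure 1 shows P-RIDGE-FIL, indexed by trials rather than by updates. The vector $w_t^m$ is the standard on-line ridge regression step, which is the step that the text of [3] names and analyzes through [2]. The pseudo-code printed there differs from it in two places, discussed in Section 4.2.

> **Parameters:** $a>0$ and $0<p\le1$.
>
> **Initialization:** $w_1=0$, $A_1=aI$.
>
> For $t=1,2,\dots$
>
> 1. Let $\widehat\Delta_t=w_t^\top x_t$. Forward $x_t$ if $\widehat\Delta_t\ge0$, and otherwise forward it with probability $p$.
> 2. If $x_t$ was forwarded, set
> $$A_{t+1}=A_t+x_tx_t^\top,\qquad w_t^m=w_t+(Y_t-\widehat\Delta_t)A_{t+1}^{-1}x_t,$$
> $$w_{t+1}=(A_{t+1}+\lambda I)^{-1}A_{t+1}w_t^m.$$
> Here $\lambda=0$ when $\|w_t^m\|\le1$, and otherwise $\lambda>0$ is chosen to make $\|w_{t+1}\|=1$.
> 3. If $x_t$ was dropped, set $A_{t+1}=A_t$ and $w_{t+1}=w_t$.

Figure 1: The algorithm P-RIDGE-FIL of [3].

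### 4.1 The regret bound

We use the potential

$$
\Phi_t=(w_t-u)^\top A_t(w_t-u)-\ln|A_t| .
$$

**Lemma 2** *Conditioned on the past and on $x_t$ being forwarded, the expectation of $\Phi_t-\Phi_{t+1}$ is at least $\ell_t$.*

*Proof.* Under this conditioning only $Y_t$ is random in the update, and its mean is still $\Delta_t$. Omit the index $t$ and write

$$
B=A_{t+1},\quad w'=w_{t+1},\quad v=w-u,\quad v'=w'-u,\quad e=v^\top x=\widehat\Delta-\Delta,\quad r=x^\top B^{-1}x .
$$

Since $|A|/|B|=|I-B^{-1}xx^\top|=1-r$, we have

$$
0\le r<1\qquad\text{and}\qquad r\le\ln|B|-\ln|A|. \tag{2}
$$

The update says that

$$
Bv'+\lambda w'=Bv+(Y-\widehat\Delta)\,x. \tag{3}
$$

Apply $z\mapsto z^\top B^{-1}z$ to both sides and use $v^\top Bv=v^\top Av+e^2$:

$$
v'^\top Bv'+2\lambda\,w'^\top v'+\lambda^2w'^\top B^{-1}w'
=v^\top Av+e^2+2e(Y-\widehat\Delta)+r(Y-\widehat\Delta)^2 .
$$

Both terms containing $\lambda$ are nonnegative, because $\lambda>0$ implies $\|w'\|=1$ and so $w'^\top v'=1-w'^\top u\ge0$. On the right, $Y-\widehat\Delta$ has mean $-e$ and second moment $e^2+1-\Delta^2$. Therefore

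$$
\mathbb E[v'^\top Bv']\le v^\top Av+r-\big[(1-r)\,e^2+r\,\Delta^2\big]. \tag{4}
$$

The bracket is a convex combination of $e^2$ and $\Delta^2$. Both are at least $\ell$, since $\widehat\Delta\Delta\le0$ implies $|e|\ge|\Delta|$. Bounding the remaining term $r$ by (2) gives the claim. $\square$

**Theorem 3** *Let $L=a+N\ln\left(1+\frac n{aN}\right)$. For all $n\ge1$, $a>0$ and $0<p\le1$, the cumulative regrets $\sum_{t=1}^nR_t$ and $\sum_{t=1}^nR'_t$ of* P-RIDGE-FIL *are at most $pn+L/(p\gamma)$. In particular, for $p=\frac1{2\sqrt n}\left(1+\frac1{\sqrt n}\right)$ both are at most*

$$
2a\frac{\sqrt n}{\gamma}+2\frac{\sqrt n}{\gamma}N\ln\left(1+\frac n{aN}\right)+\frac12\sqrt n+\frac12. \tag{5}
$$

*Proof.* Whatever the past, $x_t$ is forwarded with probability at least $p$, and otherwise the potential does not change. Lemma 2 thus gives $p\,\mathbb E[\ell_t]\le\mathbb E[\Phi_t-\Phi_{t+1}]$.

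Now $\Phi_1=a-N\ln a$. The eigenvalues of $A_{n+1}$ are positive and sum to at most $aN+n$. By the AM–GM inequality, $\Phi_{n+1}\ge-\ln|A_{n+1}|\ge-N\ln(a+n/N)$. Summing over $t$ yields

$$
p\sum_{t=1}^n\mathbb E[\ell_t]\le L,
$$

and (1) gives the first claim. The stated value of $p$ satisfies $pn=\frac12\sqrt n+\frac12$ and $1/p\le2\sqrt n$, which gives (5). $\square$

Theorem 3 of [3] is (5) with 8 in place of 2 in the logarithmic term, so it follows. The proof never bounds $\widehat\Delta_t$, and hence it also applies unchanged when the projection is omitted ($\lambda=0$ throughout).

### 4.2 The printed pseudo-code

Figure 2 of [3] leaves the term $aI$ out of the updated matrix. For $N\ge2$ this would make the matrix singular after the first update, so the term has to be restored. The figure also computes $w^m$ with the old inverse, $A_t^{-1}$ in our indexing, where ridge regression has $A_{t+1}^{-1}$. Our argument covers this variant for $a\ge1$. No argument can cover it for all $a>0$, so the theorem as stated in [3] requires the correction.

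**Proposition 4** *Replace $A_{t+1}^{-1}$ by $A_t^{-1}$ in the definition of $w_t^m$. Then the bound of [3, Theorem 3] holds whenever $a\ge1$, but it fails for some $a>0$ and some instance sequence.*

*Proof.* Keep the notation of Lemma 2 and let $q=x^\top A^{-1}x\le1/a$. Then $BA^{-1}x=(1+q)x$ and $r=q/(1+q)$, and (3) becomes

$$
B(w'-w)+\lambda w'=(1+q)(Y-\widehat\Delta)\,x. \tag{6}
$$

If $a\ge1$, then $q\le1$, and squaring as before replaces (4) with

$$
\mathbb E[v'^\top Bv']-v^\top Av\le(1+q)^2r(1-\Delta^2)-(1+q-q^2)e^2\le4r-\ell .
$$

Using $4\ln|A_t|$ in the potential, the proof of Theorem 3 now gives exactly the bound of [3].

For the second claim, let $k\ge1$ be an integer, and take $N=2$, $u=(1,0)$, $n=5k+1$ and $a=1/(100n)$. Present $4k$ copies of $u$, then $z=(\frac35,\frac45)$, then $k$ copies of $-u$. Here $\gamma=\frac35$, so the bound of [3] is $O(\sqrt n\ln n)$. The first $4k+1$ instances are all forwarded and incur no regret. When $z$ arrives, we have $w=u$ and $A=\mathrm{diag}(a+4k,a)$.

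With probability $\frac15$ the label of $z$ is $-1$. In that case (6) reads

$$
\lambda w'=-Kz+B(u-w'),\qquad K=\tfrac85(1+q)\ge\tfrac85\cdot\tfrac{16}{25a}>100n .
$$

Since $\|B(u-w')\|\le2n\le0.02K$, we get $\lambda>0$ and hence $\|w'\|=1$. It follows that $\lambda\le1.02K$ and $\lambda\,u^\top w'\le-0.58K$, so $u^\top w'<-\frac12$.

In any later update we have $x=-u$, $q\le1/(4k)$, $|Y-\widehat\Delta|\le2$ and $B\succeq(4k+1)uu^\top$. Take the inner product of (6) with $w'-w$ and discard the term $\lambda\,w'^\top(w'-w)\ge0$. With $s=|u^\top(w'-w)|$, this gives

$$
(4k+1)s^2\le2\left(1+\tfrac1{4k}\right)s,
$$

so $s\le1/(2k)$. Thus $u^\top w_t<0$ in each of the last $k$ trials, and the filter errs in all of them, while the optimal rule errs in none. Both cumulative regrets are therefore at least $k/5=(n-1)/25$, which exceeds the bound for large $n$. $\square$
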